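# Exact Risk Asymptotics for Supersmooth Deconvolution of Piecewise Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A density g is estimated from n copies of X = U + Z, where U has density g and the known error Z has a nonvanishing characteristic function decaying like $\exp(-\gamma|t|^\delta)$. Stefanski (1990) found the exact mean integrated squared error of kernel estimators, of order $(\log n)^{-2s/\delta}$, when g has s square integrable derivatives. One jump in g, or in a derivative of order below s, destroys this rate for every kernel. A nonlinear correction is shown to restore both the rate and the constant when g is continuous and has s such derivatives only between finitely many unknown points. If g has jumps, the corrected risk is $o\{(\log n)^{-(s+1/2)/\delta}\}$. Under a bound on the derivative of the error characteristic function, exact local minimax constants are obtained in both cases. Under the same bound, for breaks of finite order between Gevrey pieces of index $\kappa<\min(1,\delta)$, the logarithm of the local minimax risk is determined asymptotically; this risk decreases faster than every power of $\log n$.

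Key Words and Phrases: Change point, deconvolution, exact constant, extrapolation, measurement error, minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of $X=U+Z$. The variables U and Z are independent, Z has a known density h, and the density g of U is to be estimated. Write $\varphi_q(t)=\int e^{itx}q(x)\,dx$ and $f=g*h$. Put $\hat\varphi=\hat\varphi_f/\varphi_h$, where $\hat\varphi_f$ is the empirical characteristic function.

The kernel estimator $\hat g$ of Stefanski and Carroll (1990) has Fourier transform $\varphi_k(\lambda t)\hat\varphi(t)$. Suppose that $\varphi_h$ decays like $\exp(-\gamma|t|^\delta)$, that the kernel has order s, and that g has s square integrable derivatives. Stefanski (1990, Theorems 2.1 and 2.2) proved that the mean integrated squared error then satisfies

$$\min_\lambda \mathrm{MISE}(\hat g)\sim B_s(2\gamma/\log n)^{2s/\delta},\tag{1.1}$$

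with an explicit constant $B_s$.

Logarithmic rates are minimax over the usual smoothness classes (Carroll and Hall, 1988; Fan, 1991). Sharp minimax results are due to Efromovich (1997) on the circle and to Butucea and Tsybakov (2008) for infinitely smooth g. Meister (2007) and Gassiat, Le Corff and Lehéricy (2022) exploit light tails of g to extrapolate $\varphi_g$. In all these results the rate is governed by the smoothness of g on the whole line or circle. For the Laplace, uniform, gamma and beta densities, that smoothness is limited by just one or two points.

This paper shows that such points need not limit the rate, even when their number, positions and orders are unknown. If g has s derivatives except at finitely many points, then $(-it)^s\varphi_g(t)$ is a square integrable function plus an exponential polynomial $\Sigma(t)$. The proposed estimator $\tilde g$ fits $\Sigma$ on the band $[-T,T]$ where $\hat\varphi$ is reliable, and has Fourier transform

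$$\varphi_k(t/T)\hat\varphi(t)+\{1-\varphi_k(t/T)\}(-it)^{-s}\hat\Sigma(t).\tag{1.2}$$

Theorem 2.1 extends (1.1) to all continuous densities of this kind and gives a rate for those with jumps. Theorem 2.2 gives upper bounds for power singularities of unknown real order. Theorem 2.3 gives exact local minimax constants for pieces with s derivatives, and Theorem 2.4 gives the exact exponent of the risk for Gevrey pieces. The lower bounds in these last two theorems need a condition on $\varphi_h'$.

Several ingredients are borrowed.

- Fitting and removing singularities from Fourier data goes back to Krylov, Lanczos and Eckhoff (1995); see Batenkov (2015) for optimal orders of accuracy, and Gottlieb and Shu (1997) for analytic pieces with known end points.
- The preliminary detector is of the type used by Gelb and Tadmor (1999).
- The optimality of minimum norm fits is the principle of Golomb and Weinberger (1959).
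- Potential theory is applied to extrapolation by Batenkov, Demanet and Mhaskar (2019).

The closest statistical work concerns a single change point. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) treat polynomially decaying $\varphi_h$. Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) give optimal rates for estimating a singularity from indirect observations in white noise. No novelty is claimed for the order of accuracy with which one jump is located. The extension of (1.1) and the exact constants and exponents appear to be new.

## 2. Asymptotic Results

The $L^2$ norms on the line and on a set I are written $\|\cdot\|$ and $\|\cdot\|_I$. The letter C denotes constants that do not depend on n. For $\xi^*<\xi$ as well as $\xi^*\ge\xi$, the symbol $1_{[\xi,\xi^*)}$ means $1_{[\xi,\infty)}-1_{[\xi^*,\infty)}$.

### 2.1. Mean Integrated Squared Error

Fix an integer $s\ge1$. The conditions on the kernel, the error and the density are as follows.

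(A1) $\varphi_k$ is real, even, bounded and zero outside $[-1,1]$. As $u\to0$, $|1-\varphi_k(u)|/|u|^s\to c_k<\infty$.

(A2) $\varphi_h$ is real and has no zeros, and $1/\varphi_h(t)\sim\alpha t^\beta\exp(\gamma t^\delta)$ as $t\to\infty$, where $\alpha,\gamma,\delta>0$ and $\beta$ is real.

(B1) There are points $\xi_1<\dots<\xi_m$, $m\ge0$, such that g belongs to the Sobolev space $H^s$ on each of the $m+1$ complementary intervals. At each $\xi_j$, at least one of the jumps $b_{jl}=g^{(l)}(\xi_j+)-g^{(l)}(\xi_j-)$, $0\le l<s$, is nonzero.

Condition (A2) is that of Stefanski (1990). Condition (A1) admits his kernels, and also the sinc kernel $\varphi_k=1_{[-1,1]}$.

The *order* of $\xi_j$ is $a_j=\min\{l:b_{jl}\ne0\}$, and $a=\min_ja_j$. Let $\psi$ be the s-th derivative of g away from the $\xi_j$, and put $B_s=c_k^2\|\psi\|^2$. For $m=0$ this is the constant in (1.1). Integration by parts gives

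$$(-it)^s\varphi_g(t)=\varphi_\psi(t)+\Sigma(t),\qquad \Sigma(t)=\sum_{j=1}^me^{it\xi_j}\sum_{l=a_j}^{s-1}b_{jl}(-it)^{s-1-l}.\tag{2.1}$$

Define $T=T_n$ by $2\gamma T^\delta=\log n-\log n/\log\log n$, so that $T\sim(\log n/2\gamma)^{1/\delta}$. Put $\eta_n=(\log T)^{-1/2}$ and $\nu_n=\exp\{-\log n/(4\log\log n)\}$. Since $E|\hat\varphi-\varphi_g|^2\le1/(n\varphi_h^2)$, Markov's inequality shows that, for every g and all large n,

$$\|\hat\varphi-\varphi_g\|_{[-T,T]}\le\nu_n\tag{2.2}$$

with probability at least $1-\nu_n$.

Each estimator constructed below is replaced by zero if it is undefined or its norm exceeds $\log n$. As $\nu_n=o\{\exp(-CT^\kappa)\}$ for all C and all $\kappa<\delta$, the complement of (2.2) contributes negligibly to every risk considered. *All upper bounds are therefore proved on the event (2.2).*

The function $\hat\Sigma$ in (1.2) is found in two steps.

*Step 1.* Fix a smooth probability density $\chi_0$ supported in $[1/2,1]$, and let

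$$W(x)=\Big|\int\chi_0(u)(Tu)^s\hat\varphi(Tu)e^{-iTux}\,du\Big|.$$

Split the set $\{W\ge T^{-1/2}\log T\}$ into $\hat m$ clusters by cutting at gaps longer than $T^{-1/4}$. Let $\check\xi_j$ maximize W on the j-th cluster. Put $\check a_j=s-1-\log W(\check\xi_j)/\log T$, and let $\hat a_j$ be the nearest element of $\{0,\dots,s-1\}$.

*Step 2.* Consider the functions $\Sigma^*$ of the form in (2.1) with $\hat m$ points $\xi_j^*$, where $|\xi_j^*-\check\xi_j|\le1/T$, and with real coefficients $b^*_{jl}$, $\hat a_j\le l<s$. Let $\hat\Sigma$, with points $\hat\xi_j$, minimize $\|(-it)^s\hat\varphi-\Sigma^*\|_{[-T,T]}$ among them.

Here and later, a fit within $1/T$ of the infimum suffices, so fits can be chosen measurably.

To *rescale* a function $\Phi(t)$ means to replace it by $(T/2\pi)^{1/2}\Phi(Tu)$. Let v be the rescaled $\varphi_\psi$, so that $\|v\|=\|\psi\|$. Let $K(u)=\{1-\varphi_k(u)\}/|u|^s$, which is a bounded function.

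**THEOREM 2.1.** Assume (A1), (A2) and (B1).

(i) If g is continuous, then $(\log n)^{2s/\delta}\,\mathrm{MISE}(\tilde g)\to B_s(2\gamma)^{2s/\delta}$.

(ii) If g has a jump, then $(\log n)^{(s+1/2)/\delta}\,\mathrm{MISE}(\tilde g)\to0$.

(iii) If $m\ge1$, every estimator with Fourier transform $\omega_n(t)\hat\varphi(t)$, where $\omega_n$ is nonrandom, has

$$\mathrm{MISE}\ge\{1+o(1)\}\frac{\sum_{a_j=a}b_{ja}^2}{\pi(2a+1)}\,T^{-2a-1}.$$

PROOF. Since $\psi$ is fixed, $\|v\|_{\{|u|>\varepsilon\}}\to0$ for every $\varepsilon>0$. Hence $\int_{-1}^1|v|\to0$ and $\|Kv\|\to c_k\|\psi\|$. The first fact shows that $\Pi v\to0$ in Lemma 3.4, so the polynomials $p_j$ of that lemma tend to zero. Part (i) now follows from (3.5). By (3.4), each jump is located with error $o(T^{-s-1/2})$, and (ii) follows from (3.6).

For (iii), minimize over $\omega_n(t)$ at each t, as in Watson and Leadbetter (1963). The mean squared error at t is at least $|\varphi_g|^2\sigma^2/(|\varphi_g|^2+\sigma^2)$, where $\sigma^2=(1-|\varphi_f|^2)/(n\varphi_h^2)$. On $|t|\ge(1+\varepsilon)T$, $\sigma^2\to\infty$ uniformly. Integrate $|\varphi_g|^2/2\pi$ over this set using (2.1). The cross terms between distinct points are of smaller order by the Riemann–Lebesgue lemma. Finally let $\varepsilon\to0$. ////

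Singularities of fractional order are covered by the following condition.

(B2) For $t\ge1$,

$$(-it)^s\varphi_g(t)=\Psi(t)+\Sigma(t),\qquad \Sigma(t)=\sum_{j=1}^me^{it\xi_j}\sum_lc_{jl}t^{s-1-a_{jl}},$$

where $\Psi\in L^2(1,\infty)$ and the $\xi_j$ are distinct. Each inner sum has at most M terms, with nonzero complex coefficients and distinct real exponents $a_{jl}\le s$. The smallest of these exponents, $a_j$, lies in $(-1/2,\,s-1/2)$.

**THEOREM 2.2.** Assume (A2) and (B2), with $m\ge1$ and $a=\min_j a_j$. There is an estimator, depending only on h, s and M, whose MISE is

$$o(T^{-2s})\ \text{ if }a>\tfrac12,\qquad o(T^{-2s}\log T)\ \text{ if }a=\tfrac12,\qquad o\big(T^{-(2a+1)(s-a+1/2)}\big)\ \text{ if }a<\tfrac12 .$$

PROOF. Carry out Step 1. In Step 2, fit on $[T/2,T]$ instead, using sums of the form in (B2) with $|\xi_j^*-\check\xi_j|\le1/T$ and exponents $a^*_{jl}\in[\check a_j-\eta_n,s]$. Estimate $\varphi_g$ by $\hat\varphi$ on $[-T,T]$, by $(-it)^{-s}\hat\Sigma$ for $t>T$, and by conjugation for $t<-T$.

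By Lemma 3.1 the true $\Sigma$ is admissible. Therefore $\|\hat\Sigma-\Sigma\|_{[T/2,T]}\le2\|\Psi\|_{[T/2,T]}+o(1)\to0$. In the notation of Lemma 3.2, it follows that $\|P_j^*-P_j\|_{[1/2,1]}\to0$ and $\theta_j=o(T^{a_j+1/2-s})$.

The squared error is at most $o(T^{-2s})+CT^{-2s}\sum_j\|u^{-s}F_j\|^2_{[1,\infty)}$, where

$$F_j=e^{i\theta_ju}(P_j^*-P_j)+(e^{i\theta_ju}-1)P_j.$$

Because $a_j>-1/2$, (3.1) shows that the first term of $F_j$ contributes $o(T^{-2s})$. The second contributes at most

$$CT^{-1-2a_j}\int_1^\infty\min(1,\theta_j^2u^2)\,u^{-2-2a_j}\,du.$$

The integral is of order $\theta_j^2$, $\theta_j^2\log(1/|\theta_j|)$ or $|\theta_j|^{2a_j+1}$, according as $a_j$ exceeds, equals or is less than 1/2. Since $(2a+1)(s-a+1/2)$ increases to $2s$ as $a\uparrow1/2$, the smallest $a_j$ gives the largest bound. ////

Remarks: 1) For a piecewise $H^2$ density with a kink and normal errors, every kernel estimator has MISE of order at least $(\log n)^{-3/2}$, while $\tilde g$ has MISE $O\{(\log n)^{-2}\}$. Smoother pieces widen the gap without limit.

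2) Square integrable gamma and beta densities satisfy (B2) for all large s and suitable M. For them Theorem 2.2 gives any prescribed power of $1/\log n$. No matching lower bound is claimed for that theorem.

### 2.2. Exact Minimax Constants

Lower bounds need one more condition, which holds for normal and all other symmetric stable errors.

(A3) For large t, $\varphi_h$ is continuously differentiable and $|\varphi_h'(t)|\le\exp\{-(\gamma+o(1))t^\delta\}$.

Let g satisfy (B1) with $m\ge1$, and fix $\rho>0$. Let $\mathcal N_n$ be the set of densities $\bar g$ satisfying (B1), with the same m and the same orders as g, such that

$$|\bar\xi_j-\xi_j|\le\eta_n,\qquad|\bar b_{jl}-b_{jl}|\le\eta_n,\qquad\|\bar\psi-\psi\|\le\rho .$$

Write $R_n(\mathcal N_n)$ for the infimum, over all estimators, of the maximal MISE on $\mathcal N_n$.

For $a\ge1$, let $\Lambda=\Lambda(s,a)$ be the smallest number exceeding 1 for which

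$$\int_{|u|>1}\frac{|p(u)|^2}{\Lambda u^{2s}-1}\,du\le\int_{-1}^1|p(u)|^2du\tag{2.3}$$

for all polynomials p of degree at most $s-a$. It exists because the largest ratio of the two sides decreases continuously from $\infty$ to 0 as $\Lambda$ runs over $(1,\infty)$. Equality holds for some nonzero p, which by symmetry may be taken real and even, or imaginary and odd.

For $a=0$, put

$$D_s=\sqrt{\pi(2s+1)}\binom{2s}{s}2^{-s},\qquad\Gamma=\frac12\max E\sum_{a_j=0}|b_{j0}|\,|Y_j-Y_j'|.$$

Here Y and $Y'$ are independent with a common law on the Euclidean unit ball, and the maximum is over that law.

Let $|b|^2=\sum_jb_{j0}^2$. The choice $Y_j=\pm b_{j0}/|b|$ with random signs shows that $\Gamma\ge|b|/2$. Equality holds when there is a single jump.

**THEOREM 2.3.** Assume (A2), (A3) and (B1), with $m\ge1$.

(i) If g is continuous, then

$$R_n(\mathcal N_n)\sim\Lambda(s,a)\,\rho^2\,(2\gamma/\log n)^{2s/\delta}.$$

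This is attained by $\tilde g$ with the sinc kernel, which depends only on h and s.

(ii) If g has a jump, then

$$R_n(\mathcal N_n)\sim D_s\,\Gamma\,\rho\,(2\gamma/\log n)^{(s+1/2)/\delta}.$$

The maximal risk of the same estimator is at most $\{2+o(1)\}R_n(\mathcal N_n)$.

PROOF. *Upper bounds.* Under $\bar g$, write $v=v_0+v_1$, where $v_0$ comes from the fixed $\psi$ and $\|v_1\|\le\rho$. As in Theorem 2.1, $\Pi v_0\to0$, and $Kv_0\to0$ because now $K(u)=|u|^{-s}1(|u|>1)$.

Let $p=\sum_je^{iuT\bar\xi_j}p_j$ be as in Lemma 3.4. By the Riemann–Lebesgue lemma, its terms are asymptotically orthogonal in both integrals of (2.3). In particular,

$$\sum_j\|p_j\|^2_{[-1,1]}+\|v_1\|^2_{\{|u|>1\}}\le\rho^2+o(1).\tag{2.4}$$

In case (i), the Cauchy–Schwarz inequality gives, for $|u|>1$,

$$u^{-2s}|p-v_1|^2\le\Lambda|v_1|^2+\Lambda|p|^2/(\Lambda u^{2s}-1).$$

Integrate, and apply (2.3) to each $p_j$. By (2.4) and (3.5), $T^{2s}\|\tilde g-\bar g\|^2\le\Lambda\rho^2+o(1)$.

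In case (ii), fix $\rho_1>\rho$ and put $\ell_j=D_s\rho_1T^{-s-1/2}/|b_{j0}|$. By (3.4) and (2.4), the jumps satisfy $\bar\xi_j=\hat\xi_j+y_j\ell_j$ with y in the unit ball. By (3.6), the loss of $\tilde g$ is at most $\{D_s\rho_1|b|+o(1)\}T^{-s-1/2}$. Since $|b|\le2\Gamma$, this gives the factor 2.

To remove that factor, consider the vectors $(|b_{j0}|^{1/2}1_{[y_j,\infty)})_j$ as y runs over the unit ball. They form a compact set in a product of copies of $L^2[-1,1]$. By the minimax theorem, the squared radius of the smallest ball containing this set equals the largest variance of a law on the set, and that variance is $\Gamma$.

Let $(|b_{j0}|^{1/2}\Theta_j)_j$ be the centre of this ball, with $\Theta_j=0$ to the left of $-1$ and $\Theta_j=1$ to the right of 1. Add to $\tilde g$ the function

$$\sum_{a_j=0}b_{j0}\big[\Theta_j\{(x-\hat\xi_j)/\ell_j\}-1(x\ge\hat\xi_j)\big].$$

By (3.6), the loss becomes at most $\{D_s\rho_1\Gamma+o(1)\}T^{-s-1/2}$. Let $\rho_1\downarrow\rho$.

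*Lower bounds.* Both use Lemmas 3.5 and 3.6, with $T_1=(1+\varepsilon)T$.

In case (i), perturb only one point, of order a. Take p attaining equality in (2.3). Put $z=-p$ on $[-1,1]$ and $z=p/(\Lambda u^{2s}-1)$ elsewhere. Equality in (2.3) gives

$$\|u^{-s}(p+z)\|^2=\Lambda\|z\|^2.$$

Scale p so that $\|z\|=(1-\varepsilon)\rho$, and choose $\chi$ and w in Lemma 3.6 so that $w-\chi p$ is arbitrarily close to z in $L^2$. Give equal weights to the perturbations generated by $(p,w)$ and $(-p,-w)$. By (3.3) and dominated convergence, their variance is asymptotic to

$$T_1^{-2s}\|u^{-s}\{(1-\chi)p+w\}\|^2.$$

This can be made arbitrarily close to $\Lambda(1-\varepsilon)^2\rho^2T_1^{-2s}$.

In case (ii), take a finitely supported law of Y whose value is at least $\Gamma-\varepsilon$. Let $\mathcal L_s$ be the orthonormal Legendre polynomial of degree s. For each support point y, take $p_j=(1-\varepsilon)\rho y_j(-i)^s\mathcal L_s$ at the jumps and $p_j=0$ at the other points. Take all $w_j=0$, and take $\chi$ close to $1_{[-1,1]}$. Equality holds in (3.4), so by (3.7) the variance of these perturbations is at least

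$$\{(1-\varepsilon)\rho D_s(\Gamma-\varepsilon)+o(1)\}T_1^{-s-1/2}.$$

In both cases let $\varepsilon\to0$. ////

Remarks: 1) For $s=2$ and a kink, $\Lambda$ solves $\sum_{j\ge1}\Lambda^{-j}/(4j-3)=1/3$, so $\Lambda\approx3.23$. The constant depends neither on the number of kinks nor on their sizes. For $s=1$ and one jump of size b, the constant $D_s\Gamma$ equals $\sqrt{3\pi}\,|b|/2$.

2) The neighbourhoods place no restriction on tails or support, and the lower bounds use this freedom.

### 2.3. Infinitely Smooth Pieces

For $r>0$ and $0<\kappa\le1$, put $\|J\|_*^2=(2\pi)^{-1}\int|\varphi_J(t)|^2\exp(2r|t|^\kappa)\,dt$.

(B3) The density g satisfies (B1) with $m\ge1$, and $g=J_0+\sum_{j=1}^mJ_j1_{[\xi_j,\infty)}$ with every $\|J_j\|_*<\infty$. Either $\kappa<\min(1,\delta)$, or $\kappa=1<\delta$ and $m=1$.

The integer s now serves only as a strict upper bound on the orders. Let $\mathcal M_n$ consist of the members of $\mathcal N_n$ that have such a representation with $\|\bar J_j-J_j\|_*\le\rho$ for all j. Put

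$$A_\kappa=\pi^{-1}\int_0^\pi|\cos y|^\kappa\,dy,$$

so that $2/\pi=A_1\le A_\kappa<1$.

**THEOREM 2.4.** Under (A2), (A3) and (B3),

$$\log R_n(\mathcal M_n)\sim-\mu A_\kappa\,r\,(\log n/2\gamma)^{\kappa/\delta},$$

where $\mu=2$ if g is continuous and $\mu=1$ if g has a jump. The upper bound does not need (A3), and is attained by an estimator that depends only on h, s, r and $\kappa$.

PROOF. Carry out Steps 1 and 2. Consider the functions of the form in (B3), not necessarily densities, that have

- $\hat m$ break points, within $T^{-5/4}$ of the $\hat\xi_j$;
- orders at least $\hat a_j$;
- all $\|J_j\|_*\le\log T$.

Choose one, $g^\dagger$, with $\|\varphi_{g^\dagger}-\hat\varphi\|_{[-T,T]}<2\nu_n$. The sampled density qualifies, because $\hat\xi_j-\bar\xi_j=O(T^{-3/2})$ by Lemma 3.4 and (3.2). Lemma 3.7 then gives the upper bound. The lower bound follows from Lemma 3.5, applied to 0 and the function $\Delta$ of Lemma 3.8, on letting $\varepsilon\to0$. ////

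Remarks: 1) Without break points the exponent is $-2rT^\kappa$ (Butucea and Tsybakov, 2008). A break replaces the value of $r|t|^\kappa$ at the edge of the band by its arcsine average over the band, and a jump halves the result. For analytic pieces the factor 2 becomes $4/\pi$ and $2/\pi$, respectively.

2) The Laplace, exponential, uniform and triangular densities satisfy (B3) for every r and every $\kappa<\min(1,\delta)$. Their MISE can thus be made smaller than $\exp\{-(\log n)^{\kappa/\delta}\}$, whereas Theorem 2.1(iii) confines every kernel estimator to a power of $1/\log n$.

3) The exponent for $\kappa=1$ with several break points is not determined here.

## 3. Some Technical Lemmas

Lemmas 3.1 to 3.4 concern large n and the event (2.2). Note that (B1) is a special case of (B2). Under (B1) all estimates are uniform over $\mathcal N_n$, with $\xi_j$, $b_{jl}$ and $\psi$ then referring to the sampled density.

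**LEMMA 3.1.** Under (B2), $\hat m=m$, $T(\check\xi_j-\xi_j)\to0$ and $\check a_j-a_j=O(1/\log T)$, where the $\xi_j$ are labelled in increasing order.

PROOF. By the Cauchy–Schwarz inequality, $\Psi$ and the sampling error together contribute $O(T^{-1/2})$ to W, uniformly in x. Each term of $\Sigma$ contributes $T^{s-1-a_{jl}}$ times a Schwartz function of $T(x-\xi_j)$. Hence $W=O(T^{-1/2})$ at distance more than $T^{-1/2}$ from all the $\xi_j$.

Within that distance of $\xi_j$, uniformly,

$$T^{a_j+1-s}W(x)=|c_j|\,\Big|\int\chi_0(u)u^{s-1-a_j}e^{iuT(\xi_j-x)}du\Big|+o(1),$$

where $c_j\ne0$ is the leading coefficient. As a function of $T(\xi_j-x)$, the modulus of the integral has a unique maximum at 0 and vanishes at infinity. Since $s-1-a_j>-1/2$, the three claims follow. ////

Write the rescaled $\Sigma$ as $\sum_je^{iuT\xi_j}P_j(u)$. Then $T^{a_j+1/2-s}P_j$ converges to a nonzero multiple of $u^{s-1-a_j}$. For a competitor $\Sigma^*$, define $P_j^*$ in the same way, and put

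$$\theta_j=T(\xi_j^*-\xi_j),\qquad F_j=e^{i\theta_ju}P_j^*-P_j.$$

The rescaled $\Sigma^*-\Sigma$ is $\sum_je^{iuT\xi_j}F_j$.

**LEMMA 3.2.** Let $I=[1/2,1]$. Every competitor admitted in Step 2, or in the proof of Theorem 2.2, satisfies

$$\sum_j\big(\|P_j^*-P_j\|_I+|\theta_j|T^{s-1/2-a_j}\big)\le C\Big\|\sum_je^{iuT\xi_j}F_j\Big\|_I,$$

and, for $u\ge1$,

$$|P_j^*(u)-P_j(u)|\le C\|P_j^*-P_j\|_I\,(1+\log u)^{2M}u^{s-1-a_j+2\eta_n}.\tag{3.1}$$

PROOF. By Lemma 3.1, $|\theta_j|\le2$, and $Q=P_j^*-P_j$ is a sum of at most 2M powers $u^e$ with $-1\le e\le s-1-a_j+2\eta_n$. In the variable $\log u$, Q solves a linear differential equation of order 2M with bounded constant coefficients. Its Cauchy data at $u=1$ are therefore $O(\|Q\|_I)$, and so is its norm in $C^1(I)$.

Expand Q in divided differences of the function $e\mapsto u^e$. The coefficients are $O(\|Q\|_I)$, and (3.1) follows. The differential equation also shows that any $L^2(I)$ limit of such functions is a combination of terms $u^e(\log u)^q$ with $e\le s-1-a_j$.

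Next, $|\theta_j|\,\|P_j\|_I\le C\|F_j\|_I$. If not, pass to a subsequence along which $\|F_j\|_I=o(|\theta_j|\,\|P_j\|_I)$ and $\theta_j\to\theta$. Since

$$Q=e^{-i\theta_ju}F_j+(e^{-i\theta_ju}-1)P_j,$$

the function $Q/(\theta_j\|P_j\|_I)$ converges to a nonzero multiple of $u^{s-1-a_j}(e^{-i\theta u}-1)/\theta$, read as $-iu^{s-a_j}$ when $\theta=0$. This is not a combination of the kind just described. For $\theta=0$ the exponent is too large, and for $\theta\neq0$ its analytic continuation grows exponentially along a ray.

It follows that $\|Q\|_I$ and the $C^1(I)$ norm of $F_j$ are both $O(\|F_j\|_I)$. One integration by parts shows that the inner product on I of $e^{iuT\xi_j}F_j$ and $e^{iuT\xi_l}F_l$, $l\ne j$, is $O(T^{-1}\|F_j\|_I\|F_l\|_I)$. This proves the first assertion. ////

Call a function *Hermitian* if its value at $-u$ is the conjugate of its value at u. Under (B1), the formula

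$$p_j=P_j^*-P_j+i\theta_juP_j$$

is a bijection between the parameters $(\xi_j^*,b^*_{j,a_j},\dots,b^*_{j,s-1})$ and the Hermitian polynomials of degree at most $s-a_j$.

**LEMMA 3.3.** If the coefficients of $p_j$ are bounded, then

$$\theta_j=O(T^{a_j+1/2-s}),\qquad b_{jl}^*-b_{jl}=O(T^{l+1/2-s}),\tag{3.2}$$

$$|F_j(u)-p_j(u)|\le C(1+|u|)^{s-a_j}\min\{1,\,T^{-1/2}(1+|u|)\}.\tag{3.3}$$

If $a_j=0$, then $\xi_j^*-\xi_j$ is linear in $p_j$, and

$$|b_{j0}(\xi_j^*-\xi_j)|\le D_s\|p_j\|_{[-1,1]}T^{-s-1/2},\tag{3.4}$$

with equality when $p_j$ is a multiple of $\mathcal L_s$.

PROOF. The top coefficient of $p_j$ determines $\theta_j$, and the other coefficients then determine $P_j^*-P_j$. This gives (3.2). The identity

$$F_j-p_j=(e^{i\theta_ju}-1)(P_j^*-P_j)+(e^{i\theta_ju}-1-i\theta_ju)P_j$$

gives (3.3), since $\theta_j=O(T^{-1/2})$ and $\theta_jP_j$ has bounded coefficients.

When $a_j=0$, the coefficient of $(-iu)^s$ in $p_j$ is $-(2\pi)^{-1/2}b_{j0}(\xi_j^*-\xi_j)T^{s+1/2}$. Its modulus is at most $\|p_j\|_{[-1,1]}$ times the leading coefficient of $\mathcal L_s$, which is $(2\pi)^{-1/2}D_s$. ////

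**LEMMA 3.4.** Assume (A1) and (B1). Let $\Pi$ be the orthogonal projection in $L^2[-1,1]$ onto the span of the functions $e^{iuT\xi_j}u^l$, $0\le l\le s-a_j$. The polynomials $p_j$ corresponding to $\hat\Sigma$ are bounded, and $p=\sum_je^{iuT\xi_j}p_j$ satisfies $\|p-\Pi v\|_{[-1,1]}\to0$. If g is continuous, then

$$T^s\|\tilde g-g\|=\|K(p-v)\|+o(1).\tag{3.5}$$

In general,

$$\Big\|\tilde g-g+\sum_{a_j=0}b_{j0}1_{[\xi_j,\hat\xi_j)}\Big\|=O(T^{-s}).\tag{3.6}$$

PROOF. After rescaling, the criterion of Step 2 is $\|v-\sum_je^{iuT\xi_j}F_j\|_{[-1,1]}+o(1)$. The true parameters are admissible, so Lemma 3.2 shows that the fitted $p_j$ are bounded. By (3.3), the criterion equals $\|v-p\|_{[-1,1]}+o(1)$ on bounded sets of polynomials.

The polynomial components of $\Pi v$ are bounded, by asymptotic orthogonality, and Hermitian, because v is. By Lemma 3.1 and (3.2), they correspond to an admissible competitor. Comparison with this competitor and Pythagoras' theorem give $\|p-\Pi v\|_{[-1,1]}\to0$.

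By (1.2) and (2.1), the Fourier transform of $\tilde g-g$ is

$$\varphi_k(t/T)(\hat\varphi-\varphi_g)+\{1-\varphi_k(t/T)\}(-it)^{-s}(\hat\Sigma-\Sigma-\varphi_\psi).$$

The first term is negligible. The second has norm $(2\pi)^{1/2}T^{-s}\|K(\sum_je^{iuT\xi_j}F_j-v)\|$. Now $K(u)(1+|u|)^{s-1}$ is square integrable. If every $a_j\ge1$, (3.5) therefore follows from (3.3) and dominated convergence.

If $a_j=0$, then by (3.2), $F_j$ is $e^{i\theta_ju}-1$ times the leading term of $P_j$, plus $O\{(1+|u|)^{s-1}\}$. The remainder contributes $O(T^{-s})$. The main part contributes $1-\varphi_k(t/T)$ times the transform of $-b_{j0}1_{[\xi_j,\hat\xi_j)}$. Omitting $\varphi_k$ here changes the norm by $O(T^{1/2}|\hat\xi_j-\xi_j|)=O(T^{-s})$. This proves (3.6). ////

For the lower bounds, let $g_c$ be the density proportional to $x^{-2}\sin^2x+(x-\pi/2)^{-2}\cos^2x$. Its transform has compact support, and $g_c(x)\ge c/(1+x^2)$ for some $c>0$. Put

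$$g_0=(1-T^{-1/4})g+T^{-1/4}g_c.$$

Fix a small $\varepsilon>0$ and let $T_1=(1+\varepsilon)T$. Call a real function $\Delta$, depending on n, *hidden* if

- $g_0+\Delta\ge0$;
- $\int(1+|x|)|\Delta|=O(1)$;
- $\varphi_\Delta=0$ on $[-T_1,T_1]$.

The function $g_0+\Delta$ is then a density.

**LEMMA 3.5.** Assume (A2) and (A3). Let $\Delta_1,\dots,\Delta_q$ be hidden, with q fixed, and let $\pi_1,\dots,\pi_q$ be probabilities. The maximal MISE of any estimator over the densities $g_0+\Delta_i$ is at least

$$\tfrac12\sum_{i,l}\pi_i\pi_l\|\Delta_i-\Delta_l\|^2-o\big(\max_i\|\Delta_i\|^2\big).$$

PROOF. There is a $c>0$ with $(g_0*h)(x)\ge cT^{-1/4}/(1+x^2)$. The functions $\varphi_\Delta$ and $\varphi_\Delta'$ are bounded. By the Parseval relation, (A2) and (A3),

$$\int\frac{(\Delta*h)^2}{g_0*h}\le CT^{1/4}\int_{|t|>T_1}\big(\varphi_h^2+\varphi_h'^2\big)\le n^{-(1+\varepsilon)^\delta+o(1)}=o(1/n).$$

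So the law of the sample under each $g_0+\Delta_i$ is within $o(1)$, in total variation, of its law under $g_0$.

Projecting an estimator onto the convex hull of these densities does not increase its loss, and bounds that loss by $4\max_i\|\Delta_i\|^2$. All expectations may then be taken under $g_0$, at the cost of the stated error. The $\pi$-average of the loss is at least the variance of the $\Delta_i$, which is the displayed sum. ////

**LEMMA 3.6.** Assume (B1), and rescale with $T_1$ in place of T. Fix the following:

- Hermitian polynomials $p_j$ of degree at most $s-a_j$;
- a real even $\chi\in C_c^\infty$ equal to 1 on $[-1,1]$;
- Hermitian $w_j\in C_c^\infty$ vanishing on $[-1,1]$, with $\sum_j\|w_j-\chi p_j\|^2<\rho^2$.

Let $\xi_j^*$, $b^*_{jl}$ and $F_j$ correspond to $p_j$ for the density $g_0$. Define $\Delta$ by requiring the rescaled $(-it)^s\varphi_\Delta$ to be

$$\sum_je^{iuT_1\xi_j}\{(1-\chi)F_j+w_j\}.$$

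For large n, $\Delta$ is hidden and $g_0+\Delta\in\mathcal N_n$. Moreover, with $b_{jl}$ denoting the jumps of $g_0$,

$$\Big|\Delta(x)+\sum_{a_j=0}b_{j0}1_{[\xi_j,\xi_j^*)}(x)\Big|\le CT^{1/2-s}\sum_j(1+T|x-\xi_j|)^{-3}.\tag{3.7}$$

PROOF. Let $q_l$ have transform $\{1-\chi(u)\}(-iu)^{-l-1}$. It is $x_+^l/l!$ minus the convolution of that function with a Schwartz kernel which reproduces polynomials. So $q_l$ is bounded and rapidly decreasing, and $q_l'=q_{l-1}$ for $l\ge1$. Apart from a unit jump at 0, $q_0$ has a bounded and rapidly decreasing derivative.

The function $\Delta$ is the sum of the terms

$$T_1^{-l}\big[b_{jl}^*q_l\{T_1(x-\xi_j^*)\}-b_{jl}q_l\{T_1(x-\xi_j)\}\big]$$

and of $T_1^{1/2-s}$ times fixed Schwartz functions of $T_1(x-\xi_j)$. Thus (3.7) follows from (3.2).

The density g is Hölder continuous of order 1/2 between break points, and each jump is moved by $O(T^{-3/2})$. Moving the jumps therefore creates negative values of size at most $CT^{-3/4}$, on a bounded set. These values and the right side of (3.7) are dominated by $T^{-1/4}g_c$. Hence $\Delta$ is hidden.

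By (2.1), $g_0+\Delta$ satisfies (B1) with parameters $\xi_j^*$ and $b_{jl}^*$. These are within $O(T^{-1/4})$ of the parameters of g. By (3.3) and the Riemann–Lebesgue lemma, the squared distance of its s-th derivative from $\psi$ tends to $\sum_j\|w_j-\chi p_j\|^2<\rho^2$. ////

The last two lemmas use the complement of a slit $[-\tau,\tau]$ in the Riemann sphere. Let

$$\zeta(z)=z/\tau-(z^2/\tau^2-1)^{1/2}$$

map this domain onto the unit disc, with $\zeta(\infty)=0$. Subscripts $\pm$ denote boundary values from above and below.

Harmonic measure $\omega_z$, with the two sides of the slit combined, is the arcsine law when $z=\infty$. Its density relative to the arcsine law is bounded when $z/\tau$ stays away from $[-1,1]$, and is $1+O(\tau/|z|)$ for large $|z|/\tau$. For real $z=t$ outside the slit, the even part of this density is

$$|t|(t^2-\tau^2)^{1/2}/(t^2-y^2),$$

which increases with $|y|$. Put $S=A_\kappa r\tau^\kappa$. It follows that

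$$\int r|y|^\kappa\,d\omega_t(y)\ge S\quad(t\text{ real},\ |t|>\tau),\qquad\int r|y|^\kappa\,d\omega_z(y)=S\{1+O(\tau/|z|)\}.\tag{3.8}$$

**LEMMA 3.7.** Let $\bar g\in\mathcal M_n$. Let $g^\dagger$ have the form in (B3), with m break points within $2T^{-5/4}$ of those of $\bar g$, orders at least $a_j$, and all $\|J_j^\dagger\|_*\le\log T$. If $\|\varphi_{\bar g}-\varphi_{g^\dagger}\|_{[-T,T]}\le3\nu_n$, then, uniformly,

$$\|\bar g-g^\dagger\|^2\le\exp\{-(\mu-o(1))A_\kappa rT^\kappa\}.$$

PROOF. Put $\Delta=\bar g-g^\dagger$. Fix a small $\varepsilon>0$ and a large R, and let $\tau=(1-2\varepsilon)T$.

*Reduction to one break point.* This step is needed only when $m>1$, and then $\kappa<1$. Take $\kappa<\kappa_1<1$. Choose cutoff functions $\chi_j$, supported in disjoint bounded intervals, with $\chi_j=1$ near $\xi_j$ and $|\varphi_{\chi_j}(t)|\le C\exp(-|t|^{\kappa_1})$. Put $\chi_\infty=1-\sum_j\chi_j$.

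Multiplication by $\chi_j$, by $\chi_\infty$, or by $\chi_\infty1_{[\xi_j,\infty)}$ is bounded for $\|\cdot\|_*$. Indeed, each multiplier is bounded, and its transform is $O\{|y|^{-1}\exp(-|y|^{\kappa_1})\}$ for $y\neq0$. After division by the weight $\exp(r|t|^\kappa)$, its commutator with that weight is dominated by convolution with the integrable function

$$C|y|^{-1}\{\exp(r|y|^\kappa)-1\}\exp(-|y|^{\kappa_1}).$$

The transforms of $\chi_j\Delta$ and $\chi_\infty\Delta$ have norm $o\{\exp(-CT^\kappa)\}$ on $|t|\le(1-\varepsilon)T$, for every C. Since $\|\chi_\infty\Delta\|_*\le C\log T$, it follows that $\|\chi_\infty\Delta\|=O\{\exp(-r\tau^\kappa)\}$.

It remains to treat each $\chi_j\Delta$, or $\Delta$ itself when $m=1$. Denote this function again by $\Delta$, and write a for the order $a_j$. After a translation,

$$\Delta=H+J1_{[0,\infty)}+J^\dagger1_{[0,d)},\qquad|d|\le2T^{-5/4}.$$

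Here H, J and $J^\dagger$ have $\|\cdot\|_*\le C\log T$. The functions $J+J^\dagger$ and $J^\dagger$ vanish to order at least a at 0 and at d, respectively. Also $(J+J^\dagger)^{(a)}(0)=\bar b$ is bounded away from zero.

*Continuation off the slit.* Put

$$G(z)=\frac i{2\pi}\int_{-\tau}^\tau\frac{\varphi_J(y)}{z-y}\,dy,\qquad Q(z)=\int_0^dJ^\dagger(x)e^{izx}dx.$$

Then $G_+-G_-=\varphi_J$ on the slit. On the real line, $G_+$ is the transform of $J_\tau1_{[0,\infty)}$, where $J_\tau$ is J with its spectrum restricted to $[-\tau,\tau]$. The difference $J-J_\tau$ has $H^{s+1}$ norm at most $T^C\exp(-r\tau^\kappa)$.

Let $Q_N$ be the Taylor polynomial of Q of degree $N=\lceil T^\kappa(\log T)^{-1/2}\rceil$. On $|z|\le2RT$, we have $|Q-Q_N|\le(CT^{-1/4})^N=o\{\exp(-CT^\kappa)\}$. So $E=G+Q_N$ satisfies

$$\|\varphi_\Delta-\varphi_H-E_+\|_{[-2RT,2RT]}\le T^C\exp(-r\tau^\kappa).\tag{3.9}$$

Consequently both $E_+(y)\exp(r|y|^\kappa)$ and $E_-(y)\exp(r|y|^\kappa)$ have norm at most $T^C$ on the slit.

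As a function of $\zeta$, $\zeta^NE$ belongs to the Hardy space $H^p$ for small p. To see this, split $\varphi_J$ into four nonnegative parts. For each part, $(z+\tau)$ times the Cauchy integral omits a ray of values, and so does $1/(z+\tau)$. A function omitting a ray is in $H^p$ for $p<1/2$. The logarithm of the modulus of an $H^p$ function is at most the Poisson integral of its boundary values (see Duren, 1970, Chapters 2 and 3, for these two facts).

Apply Jensen's inequality to the square root of $|E_\pm|\exp(r|y|^\kappa)$, and then Hölder's inequality, using that the arcsine density is in $L^{4/3}$. For $(1-\varepsilon)T\le|z|\le2RT$ this gives

$$\log|E(z)|\le-\int r|y|^\kappa\,d\omega_z(y)+C\log T+CN.$$

The last two terms are $o(S)$. By (3.8), $|E|\le e_n$ on the real points of this annulus and on the circle $|z|=RT$, where

$$e_n=\exp\{-(1-C_0/R)S+o(S)\}$$

and $C_0$ is an absolute constant. Below, powers of T are absorbed into $e_n$.

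*Conclusion.* The negative powers in the Laurent series of E form

$$G(z)=\sum_{l\ge0}J_\tau^{(l)}(0)(-iz)^{-l-1},$$

and the constant term is $Q(0)$. Cauchy's estimates on $|z|=RT$ give

$$\|G\|_{\{|t|>2RT\}}\le e_n,\qquad|Q(0)|\le e_n,\qquad|J^{(l)}(0)|\le e_n\quad(l\le s).$$

In particular, $(J^\dagger)^{(a)}=\bar b+o(1)$ between 0 and d.

If $a=0$, then $Q(0)=\{\bar b+o(1)\}d$. If $a\ge1$, then

$$J^{(a-1)}(0)=\int_0^d(J^\dagger)^{(a)}=\{\bar b+o(1)\}d.$$

In either case $|d|\le e_n$, and the $L^2$ norm of Q on the real line is at most $Ce_n^{a+1/2}$.

Now bound $\varphi_\Delta$ on three ranges. On $|t|\le(1-\varepsilon)T$ it is negligible. On $(1-\varepsilon)T\le|t|\le2RT$ use (3.9). For $|t|>2RT$ use the decomposition $\varphi_H+G+Q$, which holds up to the error from $J-J_\tau$. The result is $\|\Delta\|\le Ce_n+Ce_n^{a+1/2}$. Let $R\to\infty$ and $\varepsilon\to0$. ////

**LEMMA 3.8.** Assume (B3), and let $\tau=T_1+1$ with $\varepsilon<4/\pi-1$. For large n there is a hidden $\Delta$ such that $g_0$ and $g_0+\Delta$ belong to $\mathcal M_n$, and

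$$\|\Delta\|^2\ge T^{-C}e^{-\mu S}.$$

PROOF. Translate so that a break point $\xi_j$ of the smallest order a is at 0. Let $\mathcal O$ be the Szegő function of the slit with boundary modulus $\exp(-r|y|^\kappa)$. It is analytic and even off the slit, satisfies

$$\log|\mathcal O(z)|=-\int r|y|^\kappa d\omega_z(y),$$

and is positive on the rest of the real axis, with $\mathcal O(\infty)=e^{-S}$.

Put $G=(i\zeta)^{a+1}\mathcal O$ if $a\ge1$, and $G=\mathcal O$ if $a=0$. Define real functions H and J by

$$\varphi_H=-G_+1_{[-\tau,\tau]},\qquad\varphi_J=(G_+-G_-)1_{[-\tau,\tau]}.$$

They have $\|\cdot\|_*\le CT^{1/2}$ and supremum at most $CT$. By Cauchy's formula, the measure $H+J1_{[0,\infty)}+G(\infty)\delta_0$ has transform $G1_{\{|t|>\tau\}}$; here $\delta_0$ is the unit mass at 0. The Laurent series of G shows that $J^{(l)}(0)=0$ for $l<a$.

Multiply this measure by $T^{-2}\phi$, where $\phi$ is an even Schwartz function with $\phi(0)=1$ and with nonnegative transform supported in $[-1,1]$. The result is

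$$\Delta_1=H_1+J_*1_{[0,\infty)}+T^{-2}G(\infty)\delta_0,$$

and its transform vanishes on $[-T_1,T_1]$. The functions $H_1$ and $J_*$ have $\|\cdot\|_*=O(T^{-3/2})$ and are bounded by $CT^{-1}(1+|x|)^{-3}$.

If $a\ge1$, then $G(\infty)=0$; take $\Delta=\Delta_1$. It is hidden, and $g_0+\Delta\in\mathcal M_n$. On $[T^2-2,T^2+2]$ the function G has constant argument and, by (3.8), modulus at least $T^{-C}e^{-S}$. No cancellation occurs on convolving with $\varphi_\phi$, so $\|\Delta\|\ge T^{-C}e^{-S}$.

If $a=0$, the point mass $z_0=T^{-2}e^{-S}$ is replaced by a displacement of the jump. Let $J_j$ denote the piece of $g_0$ attached to this break point. Since $J_j(0)$ is bounded away from zero, there is a d, with $|d|$ of exact order $z_0$, for which the signed measure

$$\sigma=-(J_j+J_*)1_{[0,d)}-z_0\delta_0$$

has total mass zero. Then $|\varphi_\sigma(t)|\le Cz_0^2|t|$.

Let $H_2$ have transform $\chi(t/\tau)\varphi_\sigma(t)$, where $\chi$ is smooth and even, equals 1 on $[-1,1]$, and vanishes outside $[-1-\varepsilon,1+\varepsilon]$. Because $2A_\kappa\ge4/\pi>(1+\varepsilon)^\kappa$,

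$$\|H_2\|_*\le T^C\exp\{-2S+r(1+\varepsilon)^\kappa\tau^\kappa\}=O(T^{-1}).$$

Also $|H_2(x)|\le CT^{-1}(1+|x|)^{-3}$.

Take $\Delta=\Delta_1+\sigma-H_2$, whose transform vanishes on $[-T_1,T_1]$. The function $g_0+\Delta$ is obtained from $g_0$ by adding $H_1-H_2$ to $J_0$, adding $J_*$ to $J_j$, and moving the break point to d. As in Lemma 3.6, it is nonnegative, so $\Delta$ is hidden and $g_0+\Delta\in\mathcal M_n$. Finally, $|\Delta|$ is bounded away from zero between 0 and d. Hence $\|\Delta\|^2\ge cz_0$ for some $c>0$. ////
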